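\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round,semicolon]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Mamba}{\mathsf{Mamba}}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\vbeta}{{\bm\beta}}
\newcommand{\vgamma}{{\bm\gamma}}
\newcommand{\vtheta}{{\bm\theta}}
\newcommand{\vxi}{{\bm\xi}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\va}{{\bm a}}
\newcommand{\vw}{{\bm w}}
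\newcommand{\mZ}{{\bm Z}}

\title{A Short Proof that Mamba Learns\\ Low-Dimensional Targets In-Context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oh, Huang and Suzuki proved that a one-layer Mamba model, pretrained by a
gradient step followed by ridge regression, learns polynomial single-index
targets in-context from $\tilde O(r^{3q})$ examples. Here $r$ is the intrinsic
dimension of the tasks and $q\le 2$ is the generative exponent of the link. We
give a short, self-contained proof of their theorem for the same model,
algorithm and sample sizes. One variance estimate controls the Mamba layer
during pretraining and at test time. One leave-one-out identity then bounds the
test error of the ridge solution directly. The proof needs no exponential
concentration inequality for sums, no uniform generalization bound and no
earlier result on single-index models. It also lowers the sufficient MLP width
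from $\tilde O(r^{4q})$ to $\tilde O(r^{3q})$.
\end{abstract}

\section{Introduction}

Mamba \citep{gu2024} processes a sequence in linear time by a recurrence whose
gates depend on the input. A basic test for such a model is in-context learning
(ICL): a prompt contains labeled examples of a new task, and the model must
label a query while its weights stay fixed. When the label is a nonlinear
function of one unknown direction, efficient ICL calls for finding that
direction from the prompt.

\citet{oh2025} proved that a pretrained Mamba layer can do this. Their mechanism
is easy to describe. The gate transforms the labels, the transformed labels
correlate with the unknown direction, and a multi-layer perceptron (MLP) fits
the link function. The proof is considerably longer than this description. It
controls the layer with high probability on every prompt, represents monomials
by ReLU networks, bounds the training error and a Rademacher complexity, and
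finally integrates over the exceptional events. Yet the theorem concerns only an
expected error, with confidence $0.99$. This suggests a question:
\begin{center}
\emph{Can the full guarantee be proved by estimating a few moments?}
\end{center}

\subsection{Summary of Contributions}
We show that it can (Theorem~\ref{thm:main}).
\begin{itemize}
\item We analyze the Mamba layer through one variance estimate
(Lemma~\ref{lem:context}). It controls the gradient step, the trained output and
the change of context length.
\item We replace the training-error and generalization analyses by one
inequality for ridge regression, which follows in a few lines from the normal
equations (Lemma~\ref{lem:ridge}).
\item We prove directly the two facts about the link that the original argument
imports: a power of the label has a nonzero low-degree Hermite coefficient
(Lemma~\ref{lem:gate}), and random ReLU features can fit the link
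(Lemma~\ref{lem:approx}).
\end{itemize}

\subsection{Related Works}
\paragraph{In-Context Learning of Single-Index Models.}
\citet{oko2024} gave pretraining and test-time guarantees for linear attention,
and \citet{nishikawa2025} established feature learning at inference time for
softmax attention. More recently, \citet{gu2026} and \citet{letey2026} studied
high-dimensional asymptotics of linear attention on such targets.

The closest work is \citet{oh2025}, which contains the theorem and the only
earlier proof of it that we know. We keep three of their ideas and prove each
afresh: expanding the gate in powers of the label, locating the threshold of the
initial ReLU, and evaluating the population output by moments of the sphere
(their Lemmas~A.5 and~B.4 and Proposition~B.5).

\paragraph{Label Transformations.}
\citet{chen2020} used a label transformation to expose the relevant directions
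of a polynomial at degree two, and \citet{damian2024} introduced the generative
exponent. That a power of the label suffices is Proposition~6 of
\citet{lee2024}. The first half of Lemma~\ref{lem:gate} is a direct proof of the
version needed here. Its degree-two argument also appears in \citet{oh2025}.

\paragraph{Ridge Regression and Random Features.}
Leave-one-out analysis of regularized least squares is classical
\citep{bousquet2002,zhang2003}. \citet{mourtada2022} use exchangeability and a
rank-one update to obtain a factor like the one in Lemma~\ref{lem:ridge}, for
bounded features. Our lemma adapts this method to absolute error and unbounded
features. Weighting ReLUs by a second derivative is also standard
\citep{bubeck2020,damian2022}, as is sampling such a representation
\citep{barron1993}. Our contribution is the proof assembled from these tools.

\section{Problem Setting}\label{sec:setting}
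This section recalls the setting of \citet{oh2025}.

\paragraph{Notation.}
We write $\ell=\log d$, and all limits are as $d\to\infty$. For vectors,
$\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the sum of the absolute
entries, and $\odot$ is the entrywise product. For random variables,
$\|U\|_{L^p}=(\E|U|^p)^{1/p}$. The symbols $\lesssim$, $\asymp$ and $O$ hide
constants independent of $d$, and a tilde also hides fixed powers of $\ell$.

\subsection{Data Distribution}
Fix a noise level $\tau>0$ and a polynomial $g_*$ with mean $0$ and variance $1$
under $\mathcal N(0,1)$. Let $\mathcal I\subseteq[d]$ be an unknown set of size
$r$.

\begin{definition}
A \emph{task} is a uniformly random unit vector $\vbeta\in\R^d$ supported on
$\mathcal I$. Given $\vbeta$, the context examples
$(\vx_1,y_1),(\vx_2,y_2),\dots$ and the query pair $(\vx,y)$ are i.i.d., with
\[
\vx\sim\mathcal N(\bm 0,\bm I_d),\qquad
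y=g_*(\langle\vbeta,\vx\rangle)+\zeta,\qquad
\zeta\sim\mathrm{Unif}\{\pm\tau\}\ \text{independent of }\vx .
\]
The \emph{prompt of length $N$} consists of the first $N$ examples and $\vx$.
\end{definition}

\subsection{Prediction Model}
\paragraph{Input Embedding.}
The vector $\phi(\vx)$ has the following $O(d^2)$ coordinates $\phi_i(\vx)$:
\[
1,\qquad \vx[j],\qquad (\vx[j]^2-1)/\sqrt2,\qquad \vx[j]\vx[k]\quad(j<k).
\]
The embedded prompt $\mZ$ has tokens $\bm z_j=(\phi(\vx_j),y_j)$ for $j\le N$
and $\bm z_{N+1}=(\phi(\vx),0)$.

\paragraph{One-Layer Mamba.}
Let $\sigma$ be the sigmoid, and let $\rho>0$ and $b\in\R$ be fixed weights. The
gates are $\sigma_j=\sigma(y_j/\rho+b)$ for $j\le N$ and
$\sigma_{N+1}=\sigma(b)$. With state matrix $-\bm I$ and softplus step sizes,
the label channel of Mamba evolves as
\[
\bm h_0=\bm 0,\qquad
\bm h_j=(1-\sigma_j)\bm h_{j-1}+\sigma_jy_j\bm W_B\bm z_j\quad(j\le N),\qquad
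\bm h_{N+1}=(1-\sigma_{N+1})\bm h_N,
\]
and outputs $\langle\bm W_C\bm z_{N+1},\bm h_{N+1}\rangle$. The trainable vector
$\vgamma$ enters through $\bm W_B^\top\bm W_C=\mathrm{diag}(\vgamma,0)$.
Unrolling the recurrence gives the output
\begin{equation}\label{eq:mamba}
\Mamba(\mZ;\vgamma)=\sum_{j=1}^N G_jy_j\,
\langle\vgamma,\phi(\vx_j)\odot\phi(\vx)\rangle,\qquad
G_j=\sigma_j\prod_{k=j+1}^{N+1}(1-\sigma_k).
\end{equation}

\paragraph{Multi-Layer Perceptron.}
For $\vu,\vv,\va\in\R^m$, the prediction is
\[
f(\mZ;\vgamma,\vu,\vv,\va)=\sum_{k=1}^m\vu[k]\,
\relu\bigl(\vv[k]\,N^{-1}\Mamba(\mZ;\vgamma)+\va[k]\bigr).
\]
Its test error is $\gR_N=\E|f(\mZ)-y|$, the expectation being over a fresh task
and prompt of length $N$.

\subsection{Pretraining Algorithm}\label{sec:algorithm}
Let $L_1$ and $L_2$ be the averages of $(f(\mZ)-y)^2$ over two independent
samples of $T_1$ and $T_2$ i.i.d.\ tasks, each task having one prompt of length
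$N_\pt$.
\begin{description}
\item[Stage I.] Let $\vgamma^{(0)}$ equal $\gamma^2$, $1$ and $\gamma$ on the
coordinates of degree $0$, $1$ and $2$, respectively. Set $\vu[k]=1/m$,
$\vv[k]=1$ and $\va[k]=0$ for all $k$, and take the step
\[
\vgamma^*=\vgamma^{(0)}-\eta\bigl(\nabla_\vgamma L_1(\vgamma^{(0)},\vu,\vv,\va)
+\lambda_1\vgamma^{(0)}\bigr).
\]
\item[Stage II.] Independently draw $\vv^*\sim\mathrm{Unif}\{\pm1\}^m$ and
$\va^*\sim\mathrm{Unif}[-1,1]^m$. Let $\vu^*$ minimize
$L_2(\vgamma^*,\vu,\vv^*,\va^*)+\frac{\lambda_2}2\|\vu\|^2$.
\end{description}

\section{Moment Estimates Suffice for the Learning Guarantee}

\subsection{Preliminaries}
Let $\He_p$ be the Hermite polynomials, so that $\He_0=1$, $\He_1(z)=z$ and
$\He_2(z)=z^2-1$, and let $s\sim\mathcal N(0,1)$. The \emph{generative exponent}
$\mathrm{ge}(g_*)$ is the least $p\ge1$ such that some square-integrable
function of $g_*(s)$ is correlated with $\He_p(s)$. Put
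\[
q=2\ \text{ if $g_*$ is even},\qquad q=1\ \text{ otherwise}.
\]
Then $\mathrm{ge}(g_*)=q$. Indeed, an even function is uncorrelated with
$\He_1$, which gives $\mathrm{ge}(g_*)\ge q$. The reverse inequality follows
from Lemma~\ref{lem:gate}, because $\E_\zeta(g_*(s)+\zeta)^k$ is a polynomial in
$g_*(s)$. In both cases $g_*$ is a polynomial in $\He_q$.

\subsection{Main Result}
\begin{theorem}\label{thm:main}
Fix $g_*$, $\tau$ and $C^*>0$. Fix $C_b\ge2C^*$ and $C_\rho\ge\deg g_*$, then a
sufficiently large $C_\gamma$, and then a sufficiently large $K$. Suppose that
$r\ge\ell^K$, put $M=r^{3q}\ell^K$, and assume:
\begin{itemize}
\item (context length) $T_1^2d^4\le N_\pt\le d^{C^*}$;
\item (tasks) $T_1\ge Md^6$ and $T_2\ge M$;
\item (width) $m\ge M$;
\item (scales) $b=-C_b\ell$, $\rho\asymp\ell^{C_\rho}$ and
$\gamma\asymp\ell^{-C_\gamma}$.
\end{itemize}
Run the algorithm of Section~\ref{sec:algorithm} with
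\[
\eta=\tfrac12d^{2C_b},\qquad \lambda_1=1/\eta,\qquad
\lambda_2=2m\,r^{-3q}\ell^{-K/2}.
\]
Then, with probability $1-o(1)$ over the pretraining data and $(\vv^*,\va^*)$,
\[
\max_{M\le N\le d^{C^*}}\gR_N(\vgamma^*,\vu^*,\vv^*,\va^*)\le\tau+o(1).
\]
\end{theorem}

\paragraph{Relation to the Original Statement.}
Theorem~\ref{thm:main} contains Theorem~3.3 of \citet{oh2025}. That theorem
assumes
\begin{gather*}
N_\pt=\tilde\Omega(r^{3q}d^8\vee T_1^2d^4),\qquad
T_1=\tilde\Omega(r^{3q}d^6),\\
T_2,\,N_{\mathrm{test}}=\tilde\Omega(r^{3q}),\qquad m=\tilde\Omega(r^{4q}),
\end{gather*}
with sufficiently large logarithmic factors, and gives error $\tau+o(1)$ with
probability $0.99$. The polylogarithmic lower bound on $r$ and the cap $d^{C^*}$
on context lengths are standing assumptions there too, and the constants are
chosen in the same order. Table~\ref{table} compares the two proofs.

\begin{table}[ht]
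\centering\small
\caption{The tools used at each step.}\label{table}
\begin{tabular}{p{0.17\textwidth}p{0.42\textwidth}p{0.31\textwidth}}
\toprule
Step & \citet{oh2025} & This proof\\
\midrule
Context averages & Bernstein's inequality in Stage I, and a separate truncation
and Hoeffding bound for the trained layer & One variance estimate\\
\addlinespace
Initial ReLU & Discriminant estimates, then a union bound making every sign
correct & Chebyshev's inequality on one task\\
\addlinespace
Residual term & Concentration of the $4$-norm of $\vbeta$, then Bernstein's
inequality & An exact second moment\\
\addlinespace
Approximation & An imported representation of monomials, then two Hoeffding
bounds & Taylor's formula and a variance\\
\addlinespace
Ridge regression & Training-error bound, Rademacher complexity, symmetrization
and contraction & One leave-one-out identity\\
\addlinespace
Change of length & Separate estimates on and off a good event &
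A Lipschitz bound\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof Overview}
We outline the argument here. Appendices~\ref{app:prelim}--\ref{app:test} give
the complete proof.

\subsection{The Gradient Step on the Mamba Layer}
Up to scaling, the layer outputs $\langle\vgamma,\vxi^N\rangle$, where $\vxi^N$
is an average over the context. Each coordinate of $\vxi^N$ is within
$O(N^{-1/2})$ of an explicit limit in $L^2$. We measure parameter vectors in
$\|\cdot\|_1$, so the triangle inequality turns this coordinatewise estimate
into every estimate that we need on the layer.

The gradient contains the sign of the initial output, which can differ from the
sign of its limit. We allow such errors and bound their expected contribution.
The resulting error in the gradient step is $\tilde O(d^2T_1^{-1/3})$. This rate
is crude, but the hypothesis $T_1=\tilde\Omega(r^{3q}d^6)$ is exactly what puts
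it below the size $\tilde\Theta(r^{-q})$ of the signal. We obtain the following
form of test-time feature learning, stated precisely in
Proposition~\ref{prop:output}.

\begin{proposition}[Informal]
After Stage I, the input to the MLP is
$c_0+c_1\He_q(\langle\vbeta,\vx\rangle)$ up to an error of $L^2$ norm
$o(|c_1|)$. Here $c_0=o(1)$ and $|c_1|=\tilde\Theta(r^{-q})$ are deterministic.
\end{proposition}

\subsection{The MLP and the Test Error}
Only an $o(1)$ error is required, so we may replace the link by a fixed smooth,
compactly supported function of $\He_q$. After rescaling by $c_1$, its second
derivative has squared integral $O(|c_1|^{-3})=\tilde O(r^{3q})$. This one
number explains the conditions on $m$, $T_2$ and the test length.

The leave-one-out identity bounds the expected \emph{absolute} error of ridge
regression by the penalized \emph{root-mean-square} error of any comparator.
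Passing between these two losses is what lets Cauchy--Schwarz handle unbounded
features. It costs nothing at the noise level, because $|\zeta|=\tau$. Since no
predictor has error below $\tau$, Markov's inequality applies to the excess
error and finishes the proof.

\section{Conclusion}
We proved the theorem of \citet{oh2025} at full strength from a variance
estimate, two one-dimensional nonvanishing lemmas and elementary facts about
ridge regression on ReLU features. The method has limits. Our description of the
trained layer holds in mean square, whereas their intermediate proposition holds
with high probability on each prompt. Like their theorem, ours gives no rate for
the $o(1)$ term. Finally, the last step uses the two-point noise of their model
and would need modification for other noise laws.

\appendix

\section{Proof Preliminaries}\label{app:prelim}
From now on the hypotheses of Theorem~\ref{thm:main} hold and $d$ is large. The
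powers of $\ell$ hidden by a tilde never depend on $K$. We write
$s=\langle\vbeta,\vx\rangle$, which is standard Gaussian and independent of
$\vbeta$. Every fixed moment of $y$ and of $\phi_i(\vx)$ is $O(1)$, also
conditionally on $\vbeta$.

Let $|i|\in\{0,1,2\}$ be the degree of $\phi_i$. Let $\psi_i$ be its leading
term evaluated at $\vbeta$, namely $1$, $\vbeta[j]$, $\vbeta[j]^2/\sqrt2$ or
$\vbeta[j]\vbeta[k]$. Then
\begin{equation}\label{eq:identities}
\E[\phi_i(\vx)\mid\vbeta,s]=\psi_i\He_{|i|}(s),\qquad
\sum_{|i|=p}\psi_i\phi_i(\vx)=\frac{\He_p(s)}{p!},\qquad
\sum_i\psi_i^2=\frac52 .
\end{equation}
The first identity holds because $\vx$ has conditional law
$\mathcal N(s\vbeta,\bm I_d-\vbeta\vbeta^\top)$. The others follow by expanding
$s^2$ and $\|\vbeta\|^4=1$.

\subsection{Hermite Coefficients of the Gate}
The gate will turn out to act as the label transformation $A$ below. Define
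\[
A(y)=y\,e^{y/\rho}\,\one[|y|\le\rho],\qquad a_p=\E[A(y)\He_p(s)].
\]
Since $|A(y)|\le e|y|$, we have $a_0,a_1,a_2=O(1)$. If $q=2$, then $a_1=0$ by
symmetry.

\begin{lemma}\label{lem:gate}
For each $p\in\{0,q,2\}$ there is an integer $k\ge1$ with
$\E[y^k\He_p(s)]\ne0$. If $k_p$ is the least one, then
$|a_p|\asymp\rho^{1-k_p}$. In particular $|a_p|=\tilde\Theta(1)$ for these $p$,
and $a_0\to0$.
\end{lemma}

\begin{proof}
Since $\E y=0$ and $\E y^2>0$, we have $k_0=2$. In the other cases we write
$\E[y^k\He_p(s)]=\E I_k$, where $I_k$ has constant sign for large $|s|$.
\begin{itemize}
\item For $p=2$, take $k$ even and $I_k=y^k(s^2-1)$. Then $I_k\ge|y|^k$ when
$|s|\ge2$.
\item For $p=q=1$, take $k$ odd. Write $y=Y_++Y_-$, where
$Y_-=\frac12(g_*(s)-g_*(-s))$. By the symmetry $s\mapsto-s$ we may take
\[
I_k=\frac s2\bigl[(Y_++Y_-)^k-(Y_+-Y_-)^k\bigr]
=sY_-\sum_{j\text{ odd}}\binom kjY_+^{k-j}Y_-^{j-1}.
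\]
All terms of the sum are nonnegative, so $|I_k|\ge|Y_-|^k$ when $|s|\ge1$. The
factor $sY_-$ is a nonzero even polynomial in $s$, so its sign is constant for
large $|s|$.
\end{itemize}
Fix $R\ge2$, independent of $k$, such that $I_k$ has constant sign on
$\{|s|>R\}$. On $\{|s|\le R\}$ we have $|I_k|\le B^k$ for a constant $B>0$. As
$|s|\to\infty$, the quantity $|y|$ (respectively $|Y_-|$) tends to infinity.
Hence $|I_k|\ge(2B)^k$ on a fixed subset of $\{|s|>R\}$ of probability $c>0$.
Thus $|\E I_k|\ge c(2B)^k-B^k>0$ for large $k$ of the chosen parity.

For the size of $a_p$, note that
\[
\Bigl|e^t\,\one[|t|\le1]-\sum_{j=0}^{k-1}\frac{t^j}{j!}\Bigr|\le e|t|^k
\qquad\text{for all }t\in\R .
\]
For $|t|\le1$ this bounds the tail of the exponential series, and for $|t|>1$ it
bounds the displayed sum. Take $t=y/\rho$ and $k=k_p$, multiply by $y\He_p(s)$,
and take expectations. By minimality of $k$,
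\[
a_p=\frac{\E[y^k\He_p(s)]}{(k-1)!\,\rho^{k-1}}+O(\rho^{-k}).\qedhere
\]
\end{proof}

The requirement on $C_\gamma$ in Theorem~\ref{thm:main} is
$C_\gamma\ge1+C_\rho\max\{k_q,k_2\}$.

\subsection{A Variance Estimate for the Context}
Define random vectors $\vxi^N$ and $\vxi$ by
\[
\xi_i^N=\Bigl(\frac1N\sum_{j=1}^Ne^{-b}G_jy_j\,\phi_i(\vx_j)\Bigr)\phi_i(\vx),
\qquad \xi_i=a_{|i|}\psi_i\,\phi_i(\vx).
\]
By \eqref{eq:mamba}, $N^{-1}\Mamba(\mZ;\vgamma)=e^b\langle\vgamma,\vxi^N\rangle$.
Every fixed moment of $\xi_i$ is $O(1)$.

\begin{lemma}\label{lem:context}
For $1\le N\le d^{C^*}$ and every deterministic vector $\bm c$,
\[
\|\langle\bm c,\vxi^N-\vxi\rangle\|_{L^2}\lesssim\|\bm c\|_1N^{-1/2},\qquad
\|\langle\bm c,\vxi^N\rangle\|_{L^4}\lesssim\|\bm c\|_1 .
\]
\end{lemma}

\begin{proof}
By the triangle inequality it suffices to treat one coordinate $i$. Let
$\mathcal B$ be the event that $|y_j|>\rho$ for some $j\le N$. Since
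$C_\rho\ge\deg g_*$, the inequality $|y|>\rho$ forces $|s|\gtrsim\ell$. So
$\Prob(\mathcal B)\le2Ne^{-\Omega(\ell^2)}$, which is smaller than every power
of $1/d$.

The identity $\sigma(t)=e^t(1-\sigma(t))$ gives
$e^{-b}G_j=e^{y_j/\rho}\prod_{k=j}^{N+1}(1-\sigma_k)$. Outside $\mathcal B$ each
$\sigma_k$ is at most $e^{b+1}$, so the product is $1-O(Ne^b)$. On $\mathcal B$
we use $0\le G_j\le1$. Therefore
\[
|e^{-b}G_jy_j-A(y_j)|\lesssim|y_j|\,(Ne^b+e^{-b}\one_{\mathcal B}).
\]
Since $e^b=d^{-C_b}\le N^{-2}$, H\"older's inequality gives
\[
\bigl\|(e^{-b}G_jy_j-A(y_j))\phi_i(\vx_j)\bigr\|_{L^4}
\lesssim Ne^b+e^{-b}\Prob(\mathcal B)^{1/8}\lesssim1/N .
\]
Given $\vbeta$, the variables $A(y_j)\phi_i(\vx_j)$ are i.i.d.\ with bounded
fourth moment, and their mean is $a_{|i|}\psi_i$ by \eqref{eq:identities}. Their
average therefore has $L^4$ norm $O(1)$ and lies within $O(N^{-1/2})$ of
$a_{|i|}\psi_i$ in $L^2$. To finish, multiply by $\phi_i(\vx)$, which is
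independent of $\vbeta$ and the context.
\end{proof}

\section{The Gradient Step on the Mamba Layer}\label{app:mamba}
By \eqref{eq:identities}, $\langle\vgamma^{(0)},\vxi\rangle=h(s)$, where
\[
h(z)=a_0\gamma^2+a_1z+\frac{a_2\gamma}2(z^2-1)
=\frac{a_2\gamma}2\,(z^2+\alpha z-1+\kappa),\qquad
\alpha=\frac{2a_1}{a_2\gamma},\quad\kappa=\frac{2a_0\gamma}{a_2}.
\]
Lemma~\ref{lem:gate} and the choice of $C_\gamma$ give $\kappa\to0$ and
$|\kappa|=\tilde\Theta(1)$. If $q=1$, they also give
$\ell\lesssim|\alpha|=\tilde O(1)$. If $q=2$, then $\alpha=0$. The roots $t,t'$
of $h$ satisfy
\begin{equation}\label{eq:roots}
t+t'=-\alpha,\qquad tt'=-(1-\kappa),
\end{equation}
so they are real and have opposite signs. Define
\[
b_p=\E\bigl[g_*(s)\He_p(s)\one[h(s)>0]\bigr],\qquad
\bm V=y\,\one[h(s)>0]\,\vxi,\qquad \vtheta=\E\bm V .
\]
Then $b_0,b_1,b_2=O(1)$. Conditioning on $(\vbeta,s)$ and using
\eqref{eq:identities} gives
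\begin{equation}\label{eq:theta}
\theta_i=a_{|i|}b_{|i|}\,\E\psi_i^2,\qquad \|\vtheta\|_1=O(1).
\end{equation}

\subsection{Estimation of the Updated Parameter}
Put $\hat\vtheta=e^b\vgamma^*$.

\begin{lemma}\label{lem:step}
The event
$\mathcal E=\{\|\hat\vtheta-\vtheta\|_1\le r^{-q}\ell^{-K/4}\}$ has probability
$1-o(1)$.
\end{lemma}

\begin{proof}
Let $N=N_\pt$ and $\hat h=\langle\vgamma^{(0)},\vxi^N\rangle$, so that the
initial prediction is $e^b\relu(\hat h)$. Since $\eta\lambda_1=1$ and
$2\eta e^{2b}=1$, the vector $\hat\vtheta$ is the average of
\[
\hat{\bm V}=\bigl(y-e^b\relu(\hat h)\bigr)\one[\hat h>0]\,\vxi^N
\]
over the $T_1$ tasks. Lemma~\ref{lem:context} gives
$\|\hat h-h(s)\|_{L^2}\lesssim d^2N^{-1/2}\le1/T_1$.

Outside the event $D=\{|\hat h-h(s)|\ge|h(s)|\}$, the numbers $\hat h$ and
$h(s)$ are nonzero and have the same sign. If $|h(s)|\le\delta$, then $s$ is
within $\sqrt{2\delta/|a_2\gamma|}$ of $t$ or $t'$, which has probability
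$\tilde O(\sqrt\delta)$. Chebyshev's inequality with $\delta=T_1^{-4/5}$ thus
gives
\[
\Prob(D)\le\Prob(|h(s)|\le\delta)+\Prob(|\hat h-h(s)|>\delta)
=\tilde O(T_1^{-2/5}).
\]
For each coordinate,
\[
|\hat V_i-V_i|\le e^b|\hat h\,\xi_i^N|+|y|\,|\xi_i^N-\xi_i|+|y\,\xi_i|\one_D .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:context}, the first two terms have
expectation $O(e^bd^2+N^{-1/2})=O(1/T_1)$. By H\"older's inequality, the third
has expectation at most
$\|y\xi_i\|_{L^6}\Prob(D)^{5/6}=\tilde O(T_1^{-1/3})$. Finally, the average of
$V_i$ over the tasks has mean $\theta_i$ and variance $O(1/T_1)$. Summing over
the coordinates,
\[
\E\|\hat\vtheta-\vtheta\|_1=\tilde O(d^2T_1^{-1/3})
\le r^{-q}\ell^{-K/3}\cdot\tilde O(1).
\]
For large $K$, Markov's inequality proves the lemma.
\end{proof}

\subsection{Lower Bound on the Signal}
\begin{lemma}\label{lem:signal}
We have $|b_q|=\tilde\Theta(1)$.
\end{lemma}

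\begin{proof}
Let $\omega$ be the product of $g_*\He_q$ and the standard Gaussian density.

If $q=2$, the roots of $h$ are $\pm t$ with $t=\sqrt{1-\kappa}$, so
$|t-1|\asymp|\kappa|$. Since $\omega$ is even, $b_q$ equals
$2\int_t^\infty\omega$ or $2\int_0^t\omega$.

If $q=1$, order the roots so that $|t|\le|t'|$. By \eqref{eq:roots},
$|t'|\asymp|\alpha|\gtrsim\ell$ and $|t|\asymp1/|\alpha|$. On $\{|z|<|t'|\}$ the
polynomial $h$ changes sign exactly at $t$, and the integral of $|\omega|$ over
the rest of the line is $O(1/d)$. So $b_q$ equals $\int_t^\infty\omega$ or
$\int_{-\infty}^t\omega$, up to $O(1/d)$.

In both cases $b_q=W(t)+O(1/d)$, where $W$ is one of two nonconstant
real-analytic functions that do not depend on $d$. With $t_0=q-1$, we also have
$t\to t_0$ and $|t-t_0|=\tilde\Theta(1)$. The first nonzero term of the Taylor
series of $W$ at $t_0$ gives $|W(t)|\asymp|t-t_0|^\nu$, for an integer $\nu\ge0$
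depending only on $W$. Hence $|b_q|=\tilde\Theta(1)$.
\end{proof}

\subsection{Output of the Trained Layer}
On a fresh prompt of length $N$, the input to the MLP is
\[
X_N=N^{-1}\Mamba(\mZ;\vgamma^*)=\langle\hat\vtheta,\vxi^N\rangle .
\]
In the next statement $\hat\vtheta$ is held fixed, and prompts of different
lengths share the task and the query.

\begin{proposition}\label{prop:output}
There are deterministic $c_0,c_1\to0$ with $|c_1|=\tilde\Theta(r^{-q})$ such
that, uniformly on $\mathcal E$ and over $M\le N,N'\le d^{C^*}$,
\[
\|X_N\|_{L^4}\lesssim1,\qquad
\|X_N-X_{N'}\|_{L^2}\lesssim M^{-1/2},\qquad
\|X_N-c_0-c_1\He_q(s)\|_{L^2}\le|c_1|/\ell .
\]
\end{proposition}

\begin{proof}
On $\mathcal E$ we have $\|\hat\vtheta\|_1=O(1)$, so Lemma~\ref{lem:context}
gives the first two bounds.

For distinct $j,k\in\mathcal I$, the moments of the sphere are
$\E\vbeta[j]^2=1/r$ and
$\E\vbeta[j]^4=3\,\E\vbeta[j]^2\vbeta[k]^2=3/(r(r+2))$. Also $\psi_i=0$ whenever
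$\phi_i$ involves an index outside $\mathcal I$. So \eqref{eq:identities} and
\eqref{eq:theta} give
\[
\langle\vtheta,\vxi\rangle=a_0^2b_0+\frac{a_1^2b_1}r\,s
+\frac{a_2^2b_2}{2r(r+2)}\bigl(\He_2(s)+Q\bigr),\qquad
Q=\frac12\sum_{j\in\mathcal I}\vbeta[j]^2(\vx[j]^2-1).
\]
The summands of $Q$ are orthogonal, so $\E Q^2=3/(2(r+2))$.

Let $c_0=a_0^2b_0$. Let $c_1=a_1^2b_1/r$ if $q=1$, and
$c_1=a_2^2b_2/(2r(r+2))$ if $q=2$. Then $c_1=O(1/r)$, and
Lemmas~\ref{lem:gate} and~\ref{lem:signal} give $c_0\to0$ and
$|c_1|=\tilde\Theta(r^{-q})$. The remainder
$\langle\vtheta,\vxi\rangle-c_0-c_1\He_q(s)$ has $L^2$ norm $O(r^{-2})$ if
$q=1$. If $q=2$, it has $L^2$ norm $O(r^{-5/2})$, because $a_1=0$. Now write
\[
X_N=\langle\hat\vtheta-\vtheta,\vxi^N\rangle+\langle\vtheta,\vxi^N-\vxi\rangle
+\langle\vtheta,\vxi\rangle .
\]
Lemma~\ref{lem:context} and $r\ge\ell^K$ give
\[
\|X_N-c_0-c_1\He_q(s)\|_{L^2}
\lesssim r^{-q}\ell^{-K/4}+M^{-1/2}+r^{-q-1/2}\lesssim r^{-q}\ell^{-K/4}.
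\]
For large $K$, this is at most $|c_1|/\ell$.
\end{proof}

\section{Optimizing the MLP Layer}\label{app:mlp}
Define the feature map
$\Phi(z)=m^{-1/2}\bigl(\relu(\vv^*[k]z+\va^*[k])\bigr)_{k\le m}$. It satisfies
\begin{equation}\label{eq:features}
\|\Phi(z)\|\le1+|z|,\qquad \|\Phi(z)-\Phi(z')\|\le|z-z'| .
\end{equation}
The trained model predicts $\langle\hat\vw,\Phi(X_N)\rangle$, where
$\hat\vw=\sqrt m\,\vu^*$. With $n=T_2$ and
$\lambda=\lambda_2/(2m)=r^{-3q}\ell^{-K/2}$, Stage II reads
\begin{equation}\label{eq:ridge}
\hat\vw=\operatorname*{arg\,min}_{\vw}\
\frac1n\sum_{t=1}^n\bigl(y^t-\langle\vw,\Phi_t\rangle\bigr)^2+\lambda\|\vw\|^2 .
\end{equation}
Given Stage I and $(\vv^*,\va^*)$, the pairs $(\Phi_t,y^t)$ are i.i.d.\ copies
of $(\Phi(X_{N_\pt}),y)$.

\subsection{Construction of a Comparator}
\begin{lemma}\label{lem:approx}
Let $F\in C^2(\R)$ vanish outside $[-1,1]$, and put $J=2\int(F'')^2$. There is a
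vector $\vw$, depending only on $F$ and $(\vv^*,\va^*)$, such that
\[
\E\|\vw\|^2=J,\qquad
\E\bigl(\langle\vw,\Phi(z)\rangle-F(z)\bigr)^2\le(1+|z|)^2J/m
\quad\text{for all }z\in\R .
\]
\end{lemma}

\begin{proof}
Taylor's formula gives
$F(z)=\int F''(t)\relu(z-t)\,dt=\int F''(t)\relu(t-z)\,dt$. For $(v,a)$ uniform
on $\{\pm1\}\times[-1,1]$, the substitution $t=-va$ yields
\[
\E\bigl[2F''(-va)\relu(vz+a)\bigr]=F(z),\qquad \E\bigl(2F''(-va)\bigr)^2=J .
\]
Take $\vw[k]=2m^{-1/2}F''(-\vv^*[k]\va^*[k])$. Then $\E\|\vw\|^2=J$, and
$\langle\vw,\Phi(z)\rangle$ is an average of $m$ i.i.d.\ variables with mean
$F(z)$ and second moment at most $(1+|z|)^2J$.
\end{proof}

\subsection{A Leave-One-Out Bound}
\begin{lemma}\label{lem:ridge}
Let $(\Phi_t,y^t)_{t=0}^n$ be i.i.d.\ in $\R^m\times\R$, with $\E\|\Phi_0\|^4$
and $\E(y^0)^2$ finite. Let $\lambda>0$ and define $\hat\vw$ by
\eqref{eq:ridge}. Then, for every deterministic $\vw$,
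\[
\E\bigl|y^0-\langle\hat\vw,\Phi_0\rangle\bigr|
\le\Bigl(1+\frac{(\E\|\Phi_0\|^4)^{1/2}}{\lambda n}\Bigr)
\Bigl(\E\bigl(y^0-\langle\vw,\Phi_0\rangle\bigr)^2+\lambda\|\vw\|^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Add the test point to the sample: let $\vw^+$ minimize
$\vw'\mapsto\sum_{t=0}^n(y^t-\langle\vw',\Phi_t\rangle)^2+\lambda n\|\vw'\|^2$.
Its residuals $e_t=y^t-\langle\vw^+,\Phi_t\rangle$ are identically distributed.
Comparing $\vw^+$ with $\vw$ therefore gives
\[
\E e_0^2=\frac1{n+1}\,\E\sum_{t=0}^ne_t^2
\le\E\bigl(y^0-\langle\vw,\Phi_0\rangle\bigr)^2+\lambda\|\vw\|^2 .
\]
Let $\bm S=\lambda n\bm I+\sum_{t=1}^n\Phi_t\Phi_t^\top$. Subtracting the normal
equations of the two problems gives $\bm S(\vw^+-\hat\vw)=e_0\Phi_0$. Hence
\[
\bigl|y^0-\langle\hat\vw,\Phi_0\rangle\bigr|
=|e_0|\bigl(1+\Phi_0^\top\bm S^{-1}\Phi_0\bigr)
\le|e_0|\Bigl(1+\frac{\|\Phi_0\|^2}{\lambda n}\Bigr).
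\]
Now apply Cauchy--Schwarz and the triangle inequality in $L^2$.
\end{proof}

\section{Test Error Analysis}\label{app:test}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on an outcome of Stage I in $\mathcal E$. All bounds below are uniform
in this outcome. Since $|c_1|=\tilde\Theta(r^{-q})$, for large $K$ we have
\begin{equation}\label{eq:lambda}
\lambda|c_1|^{-3}\to0,\qquad \lambda M=\ell^{K/2}\to\infty .
\end{equation}

\emph{Step 1: the pretraining length.}
Write $X=X_{N_\pt}$ and $g_*=P\circ\He_q$, with $P$ a polynomial. Fix
$\varepsilon>0$. Multiplying $P$ by a wide smooth cutoff and using dominated
convergence, we obtain a compactly supported $F_0\in C^2(\R)$, independent of
$d$, with
\[
\|F_0(\He_q(s))-g_*(s)\|_{L^2}\le\varepsilon .
\]
Put $F(z)=F_0((z-c_0)/c_1)$. Since $c_0,c_1\to0$, this function vanishes outside
$[-1,1]$ for large $d$. Let $\vw$ be the vector given by Lemma~\ref{lem:approx}.
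Here $J=2|c_1|^{-3}\int(F_0'')^2$, so \eqref{eq:lambda} and $m\ge M$ give
$\lambda J\to0$ and $J/m\to0$. By Proposition~\ref{prop:output},
\[
\|\langle\vw,\Phi(X)\rangle-g_*(s)\|_{L^2}
\le\sqrt{J/m}\,\bigl\|1+|X|\bigr\|_{L^2}+\frac{\sup|F_0'|}{\ell}+\varepsilon
=\varepsilon+o(1),
\]
where the norm on the left also averages over $(\vv^*,\va^*)$.

Apply Lemma~\ref{lem:ridge} conditionally on $(\vv^*,\va^*)$. By
\eqref{eq:features} and $\|X\|_{L^4}\lesssim1$, its first factor is
$1+O(1/(\lambda T_2))=1+o(1)$, uniformly in $(\vv^*,\va^*)$. The query noise is
centered and independent of everything else, so it adds exactly $\tau^2$ to the
mean squared error. Averaging over $(\vv^*,\va^*)$ with Jensen's inequality
gives
\[
\E\gR_{N_\pt}\le(1+o(1))\bigl(\tau^2+(\varepsilon+o(1))^2+\lambda J\bigr)^{1/2}
\le\tau+\varepsilon+o(1).
\]
Neither $K$ nor the algorithm depends on $\varepsilon$, so
$\E\gR_{N_\pt}\le\tau+o(1)$.

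\emph{Step 2: all lengths at once.}
For $M\le N\le d^{C^*}$, \eqref{eq:features} and Proposition~\ref{prop:output}
give
\[
|\gR_N-\gR_{N_\pt}|\le\|\hat\vw\|\,\|X_N-X_{N_\pt}\|_{L^2}
\lesssim\|\hat\vw\|M^{-1/2}.
\]
Comparing $\hat\vw$ with $\bm 0$ in \eqref{eq:ridge} shows that
$\lambda\E\|\hat\vw\|^2\le\E y^2=1+\tau^2$. Therefore the excess error
$\Delta=\max_{M\le N\le d^{C^*}}\gR_N-\tau$ satisfies
\[
\E\Delta\le o(1)+O\bigl((\lambda M)^{-1/2}\bigr)\le\delta_d
\]
for a deterministic positive sequence $\delta_d\to0$.

\emph{Step 3: from expectation to probability.}
We have $\Delta\ge0$, because $\frac12(|z-\tau|+|z+\tau|)\ge\tau$ for all $z$.
By Markov's inequality, $\Delta\le\sqrt{\delta_d}$ with conditional probability
at least $1-\sqrt{\delta_d}$. Since $\Prob(\mathcal E)=1-o(1)$ by
Lemma~\ref{lem:step}, the theorem follows.
\end{proof}

\end{document}
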